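# EXPONENTIAL RATES FOR DATA SELECTION IN GAUSSIAN LOGISTIC REGRESSION: A LATTICE BARRIER FOR SUBSETS AND ITS REMOVAL BY ORDERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under optimized Poisson sampling, the validation risk added by retraining on $B$ examples decays as $1/B$. We ask how fast the risk can decay when the examples are chosen jointly and used without weights, and how much of the gain is available in polynomial time. We study logistic regression with bounded parameters on $n$ Gaussian examples, divided among tasks with $r\ge n^{\Omega(1)}$ features each and $d$ features in total. The selector is given the validation optimum, and $Cd\le B\le cn$.

Under empirical risk minimization (ERM), the best subset has excess risk $(n/B)^{-(2+o(1))B/d}$ up to polynomial factors, provided $B\le n/(r\log^3 n)$. A polynomial-time selector attains $O(d^2/B^2)$. Assuming worst-case hardness of approximate lattice problems, none attains $n^{-\epsilon}d^2/(rB^2)$ for any fixed $\epsilon>0$.

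This barrier disappears when retraining is one epoch of constant-step stochastic gradient descent (SGD) and the selector chooses the order. Selecting the examples from last to first gives excess risk $e^{-\Omega(B/d)}$ in polynomial time. A local version holds for any fixed dataset with smooth, possibly nonconvex losses, if the training Hessian and the gradient covariance are positive definite.

## 1 INTRODUCTION

Data selection seeks a small training set on which a model can be retrained with little loss in validation performance. Anonymous (2027) pose this problem over Poisson designs, which include examples independently and reweight them by inverse probabilities. Their Curvature-Aware Influence Sampling (CAIS) is within $o(1/B)$ of the best such design, under regularity conditions and a vanishing validation gradient. The risk added by sampling is still of order $1/B$, so the design improves a constant.

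The larger question is what selection can achieve without the restriction to independent sampling. A pool has exponentially many subsets, and Sorscher et al. (2022) suggested that good pruning could turn power laws into exponential decay. How good is the best subset after actual retraining? Can an efficient method approach it, as CAIS approaches the best Poisson design?

The answer depends on a distinction that appears in the CAIS paper. Its theory retrains by ERM, which ignores the order of the examples. Its main experiments train for one epoch with a constant learning rate, where order matters.

**Our contributions** We answer both questions for logistic regression with bounded parameters and Gaussian features. The pool contains one or more tasks, each with $r\ge n^\delta$ features. Table 1 summarizes the results.

Table 1: Results for the model of Section 2. The third column assumes $Cd\le B\le cn$, and its first entry also needs $B\le n/(r\log^3n)$. The last column assumes no distribution shift and $dr\le n^{1-\delta}$. The lower bounds in the second row use Assumption 1.

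| Retraining | Selector | Excess validation risk | Budget for the full-data rate $d/n$ |
|---|---|---|---|
| ERM | unrestricted | $n^{\pm O(1)}(n/B)^{-(2+o(1))B/d}$ | $O(d)$ |
| ERM | polynomial time | between $n^{-\epsilon}d^2/(rB^2)$ and $Cd^2/B^2$ | between $n^{-\epsilon}\sqrt{nd/r}$ and $O(\sqrt{nd})$ |
| one SGD epoch | polynomial time, ordered | at most $Ce^{-cB/d}$ | $O(d\log(n/d))$ |

Since $r$ may be an arbitrarily small power of $n$, the second row determines the best exponents of both $d$ and $B$ that an efficient selector can guarantee across the model. The third row shows that control of the order recovers exponential decay. Theorem 4 extends this last conclusion, locally, to general smooth losses on a fixed dataset.

## 2 PRELIMINARIES

### 2.1 Data Model

There are $K\ge1$ tasks with $r$ features each, so $\theta=(\theta_1,\dots,\theta_K)$ has dimension $d=Kr$. The pool contains $m=n/K$ independent examples per task. An example of task $k$ has
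$$
u\sim N(0,I_r),\qquad \Pr(y\mid u)=\sigma(y\,u^\top\theta_k^{\rm tr}),\quad y\in\{\pm1\},
$$
where $\sigma(t)=(1+e^{-t})^{-1}$. With $z=yu$, its loss is $\ell(z;\theta_k)=\log(1+e^{-z^\top\theta_k})$. The case $K=1$ is ordinary logistic regression with Gaussian design.

The validation distribution has the same form with parameters $\theta_k^{\rm val}$, which may differ from $\theta_k^{\rm tr}$. Let $\mathcal E_k(\theta_k)$ be the expected validation loss of task $k$ minus its minimum, and set
$$
\mathcal E(\theta):=\frac1K\sum_{k=1}^K\mathcal E_k(\theta_k).
$$

We fix $R\ge1$ and $\delta\in(0,1)$, and let $n\to\infty$ subject to
$$
\|\theta_k^{\rm tr}\|,\ \|\theta_k^{\rm val}\|\le R,\qquad r\ge n^\delta. \tag{1}
$$
Budgets are multiples of $K$. The positive constants $c,C$ depend only on $R$ and $\delta$ and may change between occurrences. "With high probability" means with probability tending to one.

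### 2.2 Selectors and Retraining

A selector is a randomized algorithm that reads the pool and returns at most $B$ distinct examples, without weights. Except in Corollary 1, it is also given $\theta^{\rm val}$. Our lower bounds hold even if it knows $\theta^{\rm tr}$. A polynomial-time selector reads polynomially many bits of each real number.

We consider two retraining procedures.

* **ERM.** The model $\hat\theta_S$ minimizes the total loss on the selected set $S$. A task without a unique minimizer is charged excess risk $1$.
* **One SGD epoch.** Starting from zero, the learner processes each selected example once, in the order supplied, with a constant step $\eta$. The example $z$ updates its task's parameter by
$$
\Phi_z(\theta)=\theta+\eta\,\sigma(-z^\top\theta)\,z. \tag{2}
$$

### 2.3 Lattice Assumption

Given a basis of an $N$-dimensional lattice, $\mathrm{SIVP}_\gamma$ asks for $N$ linearly independent lattice vectors whose maximum length is within a factor $\gamma(N)$ of the smallest possible. The following assumption is standard in lattice cryptography.

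**Assumption 1** (Worst-case lattice hardness)**.** *For no polynomial $\gamma$ does a randomized polynomial-time algorithm with polynomial advice solve $\mathrm{SIVP}_\gamma$ in the worst case in infinitely many dimensions.*

## 3 METHOD

### 3.1 Validation Risk of the Best Subset

**Theorem 1** (Optimal subsets)**.** *In the model of Section 2.1, suppose $Cd\le B\le n/(r\log^3n)$. With high probability,*
$$
\log\min_{|S|\le B}\mathcal E(\hat\theta_S)=-(2+o(1))\,\frac Bd\log\frac nB+O(\log n).
$$

ERM returns $\theta^{\rm val}$ when the selected gradients at $\theta^{\rm val}$ sum to zero. There are roughly $(n/B)^B$ subsets and $d$ equations. The theorem says that essentially all of this freedom can be turned into precision, including under distribution shift. Appendix A.2 gives the proof.

### 3.2 The Barrier for Efficient Selection

**Theorem 2** (Efficient subsets)**.** *Consider the model of Section 2.1 with ERM retraining.*

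*(a) If $Cd\le B\le cn$, a polynomial-time selector achieves $\mathcal E(\hat\theta_S)\le Cd^2/B^2$ with high probability.*

*(b) Suppose Assumption 1 holds and $d\le B\le n$. For every fixed $\epsilon>0$ and every polynomial-time selector, with high probability*
$$
\mathcal E(\hat\theta_S)> n^{-\epsilon}\,\frac{d^2}{rB^2}.
$$

The selector in (a) solves a linear program that balances the gradients and then rounds a basic solution. Part (b) covers every efficient way of producing an unweighted subset, whether it uses influence scores, curvature, greedy search, or repeated retraining. It applies to typical pools from a well-specified model. In the range of Theorem 1, once $B/d\to\infty$, no efficient selector is within any polynomial factor of the best subset.

To prove (b), we place a lattice instance in the low-order digits of the gradients of one random task, inside a random subspace of small dimension. The resulting pool is statistically indistinguishable from an ordinary one. Accurate retraining forces these digits to cancel, which solves the instance. Appendices A.3 and A.4 prove the two parts.

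### 3.3 Selection in Reverse Order

Constant-step SGD on noisy data ordinarily keeps fluctuating, because individual gradients do not vanish at the optimum. However, it also forgets its starting point. We use this by constructing a trajectory that *ends* at the target.

For each task, split the candidates into batches of size $O(r)$. Start at $\vartheta=\theta_k^{\rm val}$ and repeat the following steps, moving to a new batch after every $T=O(r)$ selections. The constant $L$ is specified in Lemma 2.

1. Pick an unused example $z$ in the current batch with $z^\top\vartheta\ge\|\vartheta\|/L$.
2. Replace $\vartheta$ by $\Phi_z^{-1}(\vartheta)$, which requires solving one monotone scalar equation.
3. Place $z$ at the *front* of the training sequence.

Step 1 keeps the backward trajectory bounded. Run forward, the same trajectory finishes exactly at the target. The learner starts elsewhere but processes the same examples, and the two trajectories approach each other exponentially fast.

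**Theorem 3** (Efficient ordered selection)**.** *In the model of Section 2.1, suppose $Cd\le B\le cn$ and $0<\eta\le c/r$. With high probability, one SGD epoch on the sequence above returns $\theta^{\rm sgd}$ with*
$$
\mathcal E(\theta^{\rm sgd})\le C\exp(-c\,\eta r\,B/d).
$$
*In particular, $\eta=c/r$ gives $Ce^{-cB/d}$. Selection takes $O(Br)$ expected arithmetic operations and solves at most $B$ scalar equations.*

The exponent is optimal up to a factor $O(\log n)$ for most targets. A deterministic learner has at most $2n^B$ possible outputs on sequences from a given pool. By Eq. A.1 and a volume comparison, the outputs achieve $\mathcal E\le n^{-2-2B/d}$ for at most a fraction $2(CK/n^2)^{d/2}=o(1)$ of the targets allowed by Eq. 1.

Reverse selection does not need random data or convexity. The next theorem uses a fixed pool and a stationary full-data fit, as in the analysis of CAIS.

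**Theorem 4** (General smooth losses)**.** *Let $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$ have Hessians that are bounded by $L\ge1$ and $L$-Lipschitz in operator norm. Let $\hat\theta$ be a stationary point of their average, and write $g_i=\nabla\ell_i(\hat\theta)$. Suppose*
$$
\|g_i\|\le L,\qquad \frac1n\sum_i\nabla^2\ell_i(\hat\theta)\succeq \frac IL,\qquad \frac1n\sum_i g_ig_i^\top\succeq \frac IL .
$$
*There is $c_L>0$, inverse polynomial in $L$, with the following property. For $0<\eta\le c_L$ and $B\le c_Ln$, there is a sequence of at most $B$ distinct examples such that SGD with step $\eta$, started anywhere within distance $c_L$ of $\hat\theta$, ends within distance*
$$
\exp\!\big(-\eta B/(16L)\big)
$$
*of $\hat\theta$. Given $\hat\theta$ and access to gradients and Hessians, the sequence can be found in expected polynomial time.*

Up to the constant in the exponent, this matches the usual guarantee for $B$ steps of full-batch gradient descent with the same step size. The conditions imply $d\le L^3$, so the theorem does not cover overparameterized models. Appendices A.5 and A.6 prove Theorems 3 and 4.

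### 3.4 Connection to Poisson Sampling and Full-Data Training

For interior probabilities and $B\ll n$, the CAIS surrogate predicts an added risk of $(2B)^{-1}(n^{-1}\sum_i\sqrt{a_i})^2$ to leading order. Here $a_i$ is the validation curvature along the influence of example $i$. In our model $a_i$ is typically of order $d$, so the prediction is of order $d/B$. It reaches the full-data rate $d/n$ only when $B$ is of order $n$. Joint selection needs far less, even without access to $\theta^{\rm val}$.

**Corollary 1** (Budget for full-data accuracy)**.** *In the model of Section 2.1, suppose $\theta^{\rm tr}=\theta^{\rm val}$ and $dr\le n^{1-\delta}$. A selector that sees only the pool can achieve $\mathcal E=O(d/n)$ with high probability using*

1. *$B=O(d)$ examples, with ERM and unrestricted computation;*
2. *$B=O(\sqrt{nd})$ examples, with ERM and polynomial time;*
3. *$B=O(d\log(n/d))$ ordered examples, with one SGD epoch and polynomial time.*

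*Under Assumption 1, no polynomial-time selector achieves this with ERM and $B\le n^{-\epsilon}\sqrt{nd/r}$, for any fixed $\epsilon\in(0,\delta/2)$.*

## 4 RELATED WORK

**Subsampling and data selection** Wang et al. (2018), Ting & Brochu (2018), and Anonymous (2027) optimize sampling probabilities within the $1/B$ rate. Sorscher et al. (2022) and Kolossov et al. (2024) analyze score-based pruning. Ma et al. (2018) show that an informed teacher can beat the full-data rate for a Gaussian mean and a one-dimensional classifier. Gong et al. (2024) use kernel thinning to obtain roughly $\sqrt n$-point summaries for finite-rank kernel ridge regression, so square-root compression has precedents. Inane et al. (2026) give statistical limits for selection and an NP-hard gradient-matching objective. To our knowledge, Theorem 2(b) is the first computational lower bound on retrained risk for random pools that matches the exponent of an efficient selector.

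**Discrepancy and lattices** Theorem 2(a) uses classical rounding ideas (Beck & Fiala, 1981; Deville & Tillé, 2004). Second-moment proofs of exponentially small discrepancy go back to Karmarkar et al. (1986), with a high-dimensional version by Turner et al. (2020). Theorem 1 adapts this method to a prescribed cardinality, non-Gaussian gradients, and a nonlinear refit.

The closest work to Theorem 2(b) is Vafa & Vaikuntanathan (2025), who prove lattice hardness for the symmetric binary perceptron. We take from them the lifting of uniform residues to Gaussian vectors, including the route through short integer solutions. We add the passage from retrained risk to gradient cancellation. We also hide the instance in a random task and subspace, which gives the dependence on $d$.

**Ordering and teaching** Lu et al. (2022) improve polynomial convergence rates of SGD by balancing gradients. Liu et al. (2017) obtain exponential teaching rates under richness conditions, for instance when examples can be synthesized or rescaled. The closest work to Theorems 3 and 4 is Rajput et al. (2022). They show that exponentially convergent permutations exist for multi-epoch SGD in one dimension, and that this can fail in high dimension. We give an efficient one-pass construction in any dimension when the gradients are nondegenerate. Following inverse maps while remaining bounded is the mechanism of $\beta$-expansions (Rényi, 1957). Our contraction estimate uses triangular Gram matrices as in analyses of the Kaczmarz method (Oswald & Zhou, 2015).

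## 5 CONCLUSION

In Gaussian logistic regression, the best unweighted subsets have exponentially small excess risk in the range of Theorem 1. Under a lattice assumption, efficient selection for ERM is limited to a quadratic power law. Efficient selection for one epoch of constant-step SGD attains exponential decay.

Several limitations remain. For a single task, the bounds in Theorem 2 differ by a factor $dn^\epsilon$, and we do not close this gap. The barrier concerns unweighted subsets: with arbitrary real weights, Carathéodory's theorem makes the target stationary using $r+1$ examples per task. Our selectors need a target model, so they do not remove the cost of the first fit. Finally, the SGD results concern the last iterate of plain SGD, and we have not analyzed adaptive optimizers or run experiments.

## A SUPPORTING RESULTS AND PROOFS

* Appendix A.1 collects bounds used throughout and defines regular batches.
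* Appendix A.2 proves Theorem 1.
* Appendices A.3 and A.4 prove Theorem 2.
* Appendices A.5 and A.6 prove Theorems 3 and 4.
* Appendix A.7 proves Corollary 1.

### A.1 Setup and Elementary Bounds

**Notation** Write $b=B/K$, so that $b/r=B/d$ and $m/b=n/B$. We usually work within one task and omit its index. High-probability statements hold simultaneously over tasks, and $n$ is taken sufficiently large.

For a target $\theta^\circ\in\mathbb R^r$ with $\|\theta^\circ\|\le R$ and a set $S$ of examples, put
$$
f_S=\sum_{i\in S}\ell(z_i;\cdot),\qquad s_i=\sigma(-z_i^\top\theta^\circ),\qquad g_S=\nabla f_S(\theta^\circ)=-\sum_{i\in S}s_iz_i .
$$
Let $Z_S$ have rows $z_i^\top$ for $i\in S$.

**Risk and gradients** The validation Hessian $\mathbb E[\sigma'(u^\top\theta)uu^\top]$ is at most $I/4$ everywhere and at least $cI$ for $\|\theta\|\le R+1$. Convexity therefore gives
$$
c\min\{1,\|\theta-\theta_k^{\rm val}\|^2\}\le\mathcal E_k(\theta)\le\tfrac18\|\theta-\theta_k^{\rm val}\|^2. \tag{A.1}
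$$

**Lemma 1.** *(i) Any minimizer $\hat\theta$ of $f_S$ satisfies $\|g_S\|\le\frac14\|Z_S\|^2\|\hat\theta-\theta^\circ\|$.*

*(ii) Suppose $\nabla^2f_S\succeq\mu I$ within distance $\rho$ of $\theta^\circ$, and $\|g_S\|<\mu\rho$. Then $f_S$ has a unique minimizer, which lies within $\|g_S\|/\mu$ of $\theta^\circ$.*

*Proof.* Part (i) follows from $\nabla^2f_S\preceq Z_S^\top Z_S/4$. For (ii), the outward radial derivative at distance $t\in(\|g_S\|/\mu,\rho]$ is at least $\mu t-\|g_S\|>0$. The minimum over the ball is therefore attained within the stated distance. Convexity makes it global, and local strict convexity makes it unique. □

**Gaussian bounds** The signs $y_i$ do not affect the singular values of $Z_S$. For a standard Gaussian $j\times r$ matrix $Z$, the square roots of the eigenvalues of $ZZ^\top$ lie within $\sqrt j+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001).

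Fix $M$ examples of one task and set $w_j=\sqrt j+\sqrt{2j\log(eM/j)+6\log n}$. This is increasing for $j\le M$. By a union bound, with probability at least $1-2Mn^{-3}$, every nonempty subset $S$ satisfies
$$
\|Z_SZ_S^\top-rI\|\le2\sqrt r\,w_{|S|}+w_{|S|}^2. \tag{A.2}
$$
Taking $M=m$ shows that, with high probability, all examples and all subsets of a task satisfy
$$
\|z_i\|^2\le2r,\qquad \|Z_S\|^2\le C(r+|S|\log n). \tag{A.3}
$$

For $\theta^\circ=\theta^{\rm val}$, a Gaussian tail bound gives, with high probability,
$$
\min_i s_i\ge s_0:=\tfrac12e^{-2R\sqrt{\log n}}=n^{-o(1)}. \tag{A.4}
$$
Fix an $(r-2)$-dimensional subspace $V$ orthogonal to $\theta^{\rm tr}$ and $\theta^{\rm val}$. The component of $z_i$ in $V$ is standard Gaussian. It is independent of $y_i$ and of the remaining component, and hence of $s_i$.

**Regular batches** Both efficient selectors use the following deterministic condition.

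**Definition 1.** Let $L\ge2$. A batch of at most $LT$ vectors in $\mathbb R^r$ is *$(T,L)$-regular* if the following hold for every unit vector $v$.

* (R1) Each member has $\|z\|^2\le Lr$, and $\sum_z(v^\top z)^2\le LT$.
* (R2) At least $2T$ members satisfy $v^\top z\ge1/L$.
* (R3) At most $T/2$ members satisfy $|v^\top z|\le1/L$.
* (R4) For any $T$ members in any order, the strictly lower triangular part of their Gram matrix has norm at most $LT$.

**Lemma 2.** *There are constants $L_0,L$ such that, for $T\ge Cr$, any fixed family of disjoint batches, each consisting of $L_0T$ examples of one task, is entirely $(T,L)$-regular with high probability.*

*Proof.* The vector $z$ has density $2\sigma(z^\top\theta^{\rm tr})$ with respect to $N(0,I_r)$. For $G\sim N(0,1)$, it follows that
$$
\Pr(v^\top z\ge1)\ge2\sigma(-2R)\big[\Pr(G\ge1)-\Pr(|G|>2)\big]\ge \sigma(-2R)/5.
$$
Also $\Pr(|v^\top z|\le1/L)\le1/L$. Take $L_0=\lceil15/\sigma(-2R)\rceil$, $M=L_0T$, and $L\ge4L_0$. The expected count in (R2) is then at least $3T$, and that in (R3) is at most $T/4$.

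Halfspaces and slabs form a class of VC dimension $O(r)$. By the VC and bounded-differences inequalities (Vershynin, 2018), their empirical frequencies deviate uniformly by at most $C\sqrt{r/M}+x$ with probability at least $1-e^{-2Mx^2}$. For $T\ge Cr$, all counts therefore deviate by at most $T/4$, except with probability $e^{-cr}$. This gives (R2) and (R3).

Equation A.2 with $|S|=1$ and $|S|=M$ gives (R1) for large $L$.

For (R4), partition the ordered indices into consecutive intervals of length $2^l$, for $l=1,\dots,\lceil\log_2T\rceil$. Assign an entry below the diagonal to the first level at which its row and column belong to one interval. Each level is block diagonal. The nonzero part of each block is a submatrix of some $Z_SZ_S^\top-rI$ with $|S|\le2^l$. The total norm is thus at most $\sum_l(2\sqrt r\,w_{2^l}+w_{2^l}^2)$. This is at most $CM$, because $r\le M$ and
$$
\sum_lw_{2^l}\le C\sqrt M+C\log^{3/2}n\le C\sqrt M.
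$$
The failure probabilities sum to at most $2n^{-2}+ne^{-cr}=o(1)$ over disjoint batches. □

**Lemma 3.** *If $S$ consists of $T$ members of a $(T,L)$-regular batch, then $\nabla^2f_S(\theta)\succeq cTI$ for $\|\theta\|\le R+1$, where $c$ depends only on $L$ and $R$.*

*Proof.* Put $\Lambda=2\sqrt L(R+1)$. By (R1), at most $T/4$ members have $|z^\top\theta|>\Lambda$. Fix a unit vector $v$. By (R3), at least $T/4$ members of $S$ have both $|z^\top\theta|\le\Lambda$ and $|v^\top z|>1/L$. Hence $v^\top\nabla^2f_S(\theta)v\ge T\sigma'(\Lambda)/(4L^2)$. □

### A.2 Proof of Theorem 1

**Proposition 1** (Existence of an accurate subset)**.** *Let $q=\lfloor n/(B\log^3n)\rfloor\ge r$ and $b\ge10r/\delta$. For each task, fix a target $\theta^\circ$ of norm at most $R$, independently of the pool. With high probability, every task has a subset of size $b$ whose unique ERM solution lies within $n^9q^{-b/r}$ of $\theta^\circ$.*

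*Proof.* **Thinning the pool.** Choose coordinates with $\theta^\circ=\tau e_1$, $0\le\tau\le R$, and $\theta^{\rm tr}\in\mathrm{span}(e_1,e_2)$. On $|t|\le1/(2R)$, the function $\alpha(t)=t\sigma(-\tau t)$ has derivative in $[1/4,1]$, and $\sigma(-\tau t)^2\in[1/8,1/2]$. Give $t$ the bounded density on this interval for which $\alpha(t)$ is uniform on $[-a,a]$, where $a=1/(8R)$. Let $\nu$ be the law of
$$
z=(t,\ \xi_1/\sqrt2,\ \xi_2,\dots,\xi_{r-1}),
$$
with $\xi\sim N(0,I_{r-1})$ independent of $t$.

The density of $\nu$ relative to the law of a pool example is at most $C\exp(-z_2^2/2+R|z_2|)\le C$. Rejection sampling therefore extracts $cm$ independent $\nu$-distributed examples, except with probability $e^{-cm}$. These suffice for $\lceil\log^2n\rceil$ independent trials, each containing $b$ groups of $q$ examples.

**First moment.** Consider one trial. A selection $\omega\in[q]^b$ takes one example from each group. With sums over the selected examples, define
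$$
\alpha_\omega=\sum\alpha(t_i),\qquad W_\omega=\sum s_i^2,\qquad Y_\omega=W_\omega^{-1/2}\sum s_i\xi_i .
$$
Set $\varepsilon=4q^{-b/r}$, so that $\varepsilon\le\min\{a,r^{-1/2}\}$. Call $\omega$ *good* if $|\alpha_\omega|\le\varepsilon$ and $\|Y_\omega\|_\infty\le\varepsilon$. A good selection $S$ satisfies
$$
\|g_S\|\le\varepsilon\sqrt{br}\le4nq^{-b/r}. \tag{A.5}
$$

By the local limit theorem, a sum of $j$ independent uniforms on $[-a,a]$ has density at most $C/\sqrt j$ everywhere and at least $c/\sqrt j$ on $[-a,a]$. Given all the $t_i$, the vector $Y_\omega$ is standard Gaussian. Thus $\omega$ is good with probability $P_1P_2$, where
$$
P_1=\Pr(|\alpha_\omega|\le\varepsilon)\ge \frac{c\varepsilon}{\sqrt b},\qquad 
P_2=\Pr(\|Y_\omega\|_\infty\le\varepsilon)\ge e^{-1/2}\Big(\frac{2\varepsilon}{\sqrt{2\pi}}\Big)^{r-1}.
$$
The number $X$ of good selections satisfies $\mathbb EX\ge c\,(8/\sqrt{2\pi})^r/\sqrt b\ge1$.

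**Second moment.** Suppose $\omega$ and $\omega'$ agree in $j<b$ groups. Conditioning on the examples of $\omega$ gives
$$
\Pr(|\alpha_\omega|,|\alpha_{\omega'}|\le\varepsilon)\le P_1\frac{C\varepsilon}{\sqrt{b-j}}\le CP_1^2\sqrt{\frac b{b-j}}.
$$
Given all the $t_i$, the coordinate pairs of $(Y_\omega,Y_{\omega'})$ are independent Gaussian pairs with a common correlation $\rho\ge0$. The shared examples contribute at most $j/2$ to $W_\omega$ and $W_{\omega'}$, and the others contribute at least $(b-j)/8$. Hence $\rho\le4j/(b+3j)$, and $1-\rho^2\ge(b-j)/(b+3j)$.

Bounding the joint density by its value at zero shows that both vectors lie in the cube with conditional probability at most $eP_2^2(1-\rho^2)^{-(r-1)/2}$. For $J\sim\mathrm{Bin}(b,1/q)$, we obtain
$$
\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\frac1{\mathbb EX}+C\,\mathbb E\Big[\Big(\frac{b+3J}{b-J}\Big)^{r/2}\mathbf 1_{J<b}\Big].
$$

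On $J\le b/2$, the integrand is at most $e^{4rJ/b}$. Since $b,q\ge r$,
$$
\mathbb Ee^{4rJ/b}\le\exp\big((b/q)(e^{4r/b}-1)\big)\le e^{Cr/q}\le C.
$$
The event $b/2<J<b$ contributes at most $(4b)^{r/2}(4/q)^{b/2}$. This is at most $1$: with $x=b/r\ge2$ and $r\ge128$, we have $4xr\le(r/4)^x\le(q/4)^x$.

Consequently $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge c$. All trials of a task fail with probability $o(1/n)$, so every task has a good selection with high probability.

**Retraining.** In a $2r\times r$ Gaussian matrix, the distance from one column to the span of the others is the norm of a standard Gaussian vector in dimension $r+1$. It is below $n^{-3}$ with probability at most $n^{-3(r+1)}$. The least singular value is at least $r^{-1/2}$ times the smallest such distance. A union bound over at most $n^{2r}$ subsets and $r$ columns shows that, with high probability, $Z_S^\top Z_S\succeq n^{-7}I$ whenever $|S|\ge2r$.

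Members of a good selection satisfy $|z_i^\top\theta^\circ|\le1/2$. By Eq. A.3, they satisfy $|z_i^\top\theta|\le1$ within distance $1/n$ of $\theta^\circ$. On that ball $\nabla^2f_S\succeq n^{-7}I/6$. Since $q^{b/r}\ge n^{10}$, Eq. A.5 and Lemma 1(ii) place the unique minimizer within $24n^8q^{-b/r}$ of the target. □

*Proof of Theorem 1.* Proposition 1 and Eq. A.1 give $\min_S\mathcal E(\hat\theta_S)\le n^{18}q^{-2B/d}$. Since $n/B\ge n^\delta$, we have $\log q=(1-o(1))\log(n/B)$. This proves the upper bound.

For the lower bound, take $\theta^\circ=\theta^{\rm val}$ and condition on the components outside $V$, assuming Eq. A.4. For nonempty $S$, the $r-2$ coordinates of $g_S$ in $V$ are independent Gaussians of variance at least $n^{-2}$. Hence $\Pr(\|g_S\|\le x)\le(nx)^{r-2}$.

A task has at most $(en/B)^b$ subsets of size at most $b$. With high probability, all the nonempty ones therefore satisfy
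$$
\|g_S\|>n^{-2}(en/B)^{-b/(r-2)}.
$$
Any selection gives some task at most $b$ examples. If that task has no unique minimizer, then $\mathcal E\ge1/K$. Otherwise, Lemma 1(i) and Eq. A.3 place its minimizer at distance at least $n^{-2}\|g_S\|$ from the target. Equation A.1 gives $\mathcal E\ge cn^{-9}(en/B)^{-2b/(r-2)}$, as required. □

### A.3 Proof of Theorem 2(a)

**Proposition 2** (Balancing and rounding)**.** *Given a $(b,L)$-regular batch with $b\ge Cr$ and any target $\|\theta^\circ\|\le R$, one can find in polynomial time $b$ members whose unique ERM solution lies within $Cr/b$ of $\theta^\circ$. Here $C$ depends only on $L$ and $R$.*

*Proof.* Write $g_i=-s_iz_i$ and consider the system
$$
0\le x_i\le1,\qquad\sum_ix_i=b,\qquad\sum_ix_ig_i=0.
$$
By (R2), for every unit vector $v$ some $b$-subset has $v^\top g_S<0$. No hyperplane separates zero from the convex hull of these subset sums, so the system is feasible. Compute a basic feasible solution. It has at most $r+1$ fractional coordinates.

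While fractional coordinates remain, there are at least two, say $i$ and $j$. Move along $e_i-e_j$ to either end of the segment contained in the unit cube. The coefficient of this move ranges over an interval of length at most one. Choosing the end at random with mean displacement zero would thus increase $\|\sum_lx_lg_l\|^2$ in expectation by at most $\|g_i-g_j\|^2/4\le Lr$. The better end does no worse.

Each move makes a coordinate integral, and the last makes two integral. After at most $r$ moves, we have a $b$-subset with $\|g_S\|^2\le Lr^2$. Lemma 3 and Lemma 1(ii), with $\rho=1$, finish the proof. Rounding the gradients to polynomially many bits preserves the strict inequalities used for feasibility and changes only the constants. □

For $Cd\le B\le cn$, Lemma 2 supplies one $(b,L)$-regular batch per task. Proposition 2 and Eq. A.1 give $\mathcal E\le Cr^2/b^2=Cd^2/B^2$. □

### A.4 Proof of Theorem 2(b)

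We use the following reduction, due to Ajtai (1996) and Micciancio & Regev (2007), in the form given by Gentry et al. (2008).

**Fact 1** (Short integer solutions)**.** *Let $M$, $\beta$, and a prime $p$ be polynomially bounded in $N$, with $p\ge\beta\cdot\omega(\sqrt{N\log N})$. Suppose an algorithm, given a uniform $A'\in\mathbb Z_p^{N\times M}$, finds with inverse-polynomial probability a nonzero integer vector $v$ with $A'v=0\pmod p$ and $\|v\|\le\beta$. Using it as an oracle, one can solve worst-case $\mathrm{SIVP}_\gamma$ in dimension $N$ in randomized polynomial time, with $\gamma=\beta\cdot\tilde O(\sqrt N)$.*

Suppose a polynomial-time selector achieves
$$
\mathcal E\le\tau:=n^{-\epsilon}\frac{d^2}{rB^2}=n^{-\epsilon}\frac r{b^2}
$$
with probability at least a constant $p_0>0$, for infinitely many $n$. Since $b\ge r$, we have $\tau\to0$. Put
$$
N=\lfloor n^{\min(\epsilon,\delta)/4}\rfloor,\qquad h=s_0/\log n,\qquad \theta^\circ=\theta^{\rm val}.
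$$
Then $N\le r-2$, and $n$ is polynomially bounded in $N$.

**Accurate retraining forces cancellation.** On the success event, at least three quarters of the tasks have $\mathcal E_k\le4\tau$. At least three quarters receive at most $4b$ examples. Thus at least half have both properties.

For such a task, the selected set $S$ is nonempty and has a unique minimizer. By Eq. A.1, its squared distance to the target is at most $C\tau$. Lemma 1(i) and Eq. A.3 give
$$
\|g_S\|^2\le C(b\log n)^2\tau=Cr\,n^{-\epsilon}\log^2n .
$$

Independently of the pool and the selector, choose a uniform task and a uniformly random orthonormal frame $U\in\mathbb R^{r\times N}$ in its subspace $V$. Then $\mathbb E_U\|U^\top g_S\|^2\le N\|g_S\|^2/(r-2)$. Define $x_i=s_iU^\top z_i/h$ for the $m$ examples of that task. By Markov's inequality, with probability at least $p_0/4-o(1)$,
$$
S\ne\emptyset,\qquad\Big\|\sum_{i\in S}x_i\Big\|\le\frac{C\sqrt N\,n^{-\epsilon/2}\log n}{h}\le\frac1{4N}. \tag{A.6}
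$$
The last inequality uses $N^{3/2}\le n^{3\epsilon/8}$ and $h=n^{-o(1)}$.

**The fractional parts are nearly uniform.** Generate the same experiment in a different order. First draw the task, the frame $U$, and all the data except the vectors $U^\top z_i$ of that task. This determines the $s_i$. Abort if Eq. A.4 fails, which has probability $o(1)$.

The remaining coordinates $x_{ij}$ are independent $N(0,\lambda_i^2)$ variables with $\lambda_i=s_i/h\ge\log n$. By Poisson summation, the fractional part of $x_{ij}$ has density
$$
\sum_{l\in\mathbb Z}e^{-2\pi^2\lambda_i^2l^2}\cos(2\pi lt)=1+O(e^{-2\pi^2\log^2n}),\qquad t\in[0,1).
$$
Given fractional part $t$, the law of $x_{ij}$ on $t+\mathbb Z$ has weights proportional to $e^{-x^2/(2\lambda_i^2)}$.

We may therefore draw the $mN$ fractional parts exactly uniformly and then draw the $x_{ij}$ from these conditional laws. This changes the whole experiment by $o(1)$ in total variation. The pool is completed by setting $U^\top z_i=hx_i/s_i$ and $u_i=y_iz_i$.

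**Embedding the instance.** Choose a prime $p\in[8nN^2,16nN^2]$ and set $\beta=p/N$. Let $A'=[A_1\mid A_2]$ be uniform in $\mathbb Z_p^{N\times(N+m)}$, with $A_1$ square. With probability $1-o(1)$, the matrix $A_1$ is invertible. In that case $A=A_1^{-1}A_2$ is uniform.

Represent the columns of $A$ as $a_i\in\{0,\dots,p-1\}^N$. Draw independent uniform vectors $\zeta_i\in[0,1)^N$, and use $(a_i+\zeta_i)/p$ as the fractional part of $x_i$. These fractional parts are independent and exactly uniform. Running the selector on the resulting pool therefore gives Eq. A.6 with probability at least $p_0/4-o(1)$.

By construction, $px_i-\zeta_i$ is an integer vector congruent to $a_i$ modulo $p$. Hence
$$
e:=\sum_{i\in S}(px_i-\zeta_i)\equiv A\mathbf 1_S\pmod p .
$$
The vector $v=(-e,\mathbf 1_S)$ satisfies $A'v=0\pmod p$. On the event in Eq. A.6, it is nonzero and
$$
\|v\|\le\frac p{4N}+m\sqrt N+\sqrt m\le\frac pN=\beta .
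$$

**Running time.** Each conditional law is a one-dimensional discrete Gaussian of width at most $1/h$. It can be sampled to negligible error by truncation and enumeration. The selector reads polynomially many bits, and the features have bounded marginal densities. Polynomial precision therefore reproduces those bits except with probability $o(1)$. The sizes and the model parameters, to that precision, are supplied as advice.

Since $p=\beta N$, Fact 1 applies in infinitely many dimensions. This contradicts Assumption 1. □

### A.5 Proof of Theorem 3

**Proposition 3** (Reverse selection)**.** *Suppose $Q$ disjoint $(T,L)$-regular batches are available, $0<\eta\le1/(L^2T)$, and $\|\theta^\circ\|\le R$. Started at $\theta^\circ$, the procedure of Section 3.3 selects $QT$ distinct examples. From any $\|\theta_0\|\le R$, SGD on this sequence satisfies*
$$
\|\theta_{QT}-\theta^\circ\|^2\le4R^2e^{-c\eta QT},
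$$
*where $c$ depends only on $L$ and $R$.*

*Proof.* By (R1), $\|z\|^2\le LT$, so $\eta\|z\|^2\le1/L$. The Jacobian of $\Phi_z$ is $I-\eta\sigma'(z^\top\theta)zz^\top$, whose eigenvalues lie in $[1/2,1]$. Thus $\Phi_z$ is a nonexpansive bijection. It changes only the coordinate along $z$, so its inversion is a monotone scalar problem.

**The backward trajectory is bounded.** By (R2), at least $T$ unused members of the current batch are admissible at every step. If $\vartheta=0$, every unused member is admissible. Random probing therefore finds one in at most $L$ expected trials.

The new point is $\vartheta'=\vartheta-\eta sz$ for some $s\in(0,1)$, and
$$
\|\vartheta'\|^2=\|\vartheta\|^2-\eta s\big(2z^\top\vartheta-\eta s\|z\|^2\big).
$$
If $\|\vartheta\|\ge1/2$, then $2z^\top\vartheta\ge1/L$, and the norm does not increase. Otherwise $\|\vartheta'\|\le1/2+\eta\sqrt{LT}\le1$.

Indexing forward, we obtain an exact SGD trajectory $(\vartheta_t)$ with $\|\vartheta_t\|\le R$ and $\vartheta_{QT}=\theta^\circ$. Put $e_t=\theta_t-\vartheta_t$. Nonexpansiveness gives $\|e_t\|\le2R$ and $\|\theta_t\|\le3R$.

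**Most steps have curvature.** Consider the steps taken from one batch, and number them $0,\dots,T-1$. Let $Z$ have rows $z_t^\top$, and let $\Gamma$ be the strictly lower triangular part of $ZZ^\top$. By (R4), $\eta\|\Gamma\|\le1$.

By Eq. 2, the vector $(z_t^\top\theta_t)_t$ equals $Z\theta_0+\eta\Gamma s$ for some $s\in(0,1)^T$. Its norm is at most
$$
3R\sqrt{LT}+\sqrt T\le4R\sqrt{LT}.
$$
At most $T/9$ of its entries therefore exceed $\Lambda=12R\sqrt L$ in absolute value. The same holds for $(z_t^\top\vartheta_t)_t$.

By the mean value theorem,
$$
e_{t+1}=e_t-\eta h_tx_tz_t,\qquad x_t:=z_t^\top e_t,\qquad 0<h_t\le\tfrac14. \tag{A.7}
$$
Moreover, $h_t\ge\sigma'(\Lambda)$ for at least $3T/4$ indices.

**Each batch contracts.** Let $D=\mathrm{diag}(\sqrt{h_t})$. Equation A.7 gives $x=Ze_0-\eta\Gamma D^2x$, and so
$$
DZe_0=(I+\eta D\Gamma D)Dx.
$$
It follows that $\|Dx\|\ge\frac12\|DZe_0\|$. By (R3), at least $T/4$ indices have both $h_t\ge\sigma'(\Lambda)$ and $|z_t^\top e_0|\ge\|e_0\|/L$. Therefore
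$$
\|Dx\|^2\ge\frac{T\sigma'(\Lambda)}{16L^2}\|e_0\|^2 .
$$

Equation A.7 also gives
$$
\|e_{t+1}\|^2=\|e_t\|^2-\eta h_tx_t^2\big(2-\eta h_t\|z_t\|^2\big)\le\|e_t\|^2-\eta h_tx_t^2 .
$$
Summing yields $\|e_T\|^2\le(1-c\eta T)\|e_0\|^2$. Applying this bound to all $Q$ batches proves the proposition. □

For Theorem 3, take $T=\lceil Cr\rceil$ as in Lemma 2 and $Q=\lfloor b/T\rfloor$. The batches use at most $L_0b\le m$ examples per task, and $QT\ge b/2$. Proposition 3 and Eq. A.1 give the stated bound, since $b=rB/d$. Each selection takes $O(r)$ expected operations and one scalar inversion. □

**Finite precision** Suppose each computed inverse satisfies $\|\Phi_{z_t}(\vartheta_t)-\vartheta_{t+1}\|\le\zeta$. By nonexpansiveness, the exact trajectory from $\vartheta_0$ stays within $b\zeta$ of the computed one. Working with $O(B/d+\log n)$ bits therefore changes only the constants.

### A.6 Proof of Theorem 4

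Translate so that $\hat\theta=0$. Write $H_i=\nabla^2\ell_i(0)$ and $H=n^{-1}\sum_iH_i$. Taking the trace of the covariance condition gives $d\le L^3$. In this proof, constants hidden by $O(\cdot)$ are polynomial in $L$, and $c_L$ is a sufficiently small inverse polynomial.

**Steering examples.** Fix a unit vector $v$ and let $X=v^\top g_i$ for a uniform index $i$. Then $\mathbb EX=0$, $|X|\le L$, and $\mathbb EX^2\ge1/L$. Thus
$$
\mathbb E\max(-X,0)=\tfrac12\mathbb E|X|\ge\frac1{2L^2}.
$$
With $\gamma=1/(4L^2)$, it follows that at least $n/(4L^3)$ examples satisfy $v^\top g_i\le-\gamma$. This number exceeds $B$. Such an example is therefore available outside any set of at most $B$ reserved or used examples.

**Contracting batches.** Let $T=\lceil4L^2\rceil J$ for an integer $J$. Call a set $W$ of $T$ examples *good* if
$$
\Big\|\sum_{i\in W}g_i\Big\|\le\frac{\gamma J}4,\qquad\sum_{i\in W}H_i\succeq\frac T{2L}I .
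$$
For a uniform $W$,
$$
\mathbb E\Big\|\sum_{i\in W}g_i\Big\|^2\le TL^2,\qquad \mathbb E\Big\|\sum_{i\in W}(H_i-H)\Big\|_F^2\le TL^5.
$$
By Markov's inequality, some $J$ polynomial in $L$ makes $W$ good with probability at least $3/4$.

Put $Q=\lfloor B/(T+J)\rfloor$. If $Q\ge1$, cut a random permutation of the pool into $\lfloor n/T\rfloor$ batches. At least half are good with probability at least $1/2$. Repeat until this happens, and reserve $Q$ good batches. If $Q=0$, use the empty sequence.

**The backward trajectory.** Since $\eta L<1$, an SGD step is inverted by solving the contractive equation $\vartheta'=\vartheta+\eta\nabla\ell_i(\vartheta')$. Start from $\vartheta=0$ and perform $Q$ rounds. Each round inverts the steps of one reserved batch and then $J$ steering steps. With $x=\vartheta/\eta$, a steering step uses a new example with $x^\top g_i\le-\gamma\|x\|$.

We claim that $\|x\|\le a:=2L^2/\gamma$ between rounds. Assume this at the start of a round. Each inverse step satisfies $\|\vartheta'\|\le(\|\vartheta\|+\eta L)/(1-\eta L)$, so $\|\vartheta\|=O(\eta)$ throughout the round. Each step therefore has the form
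$$
x'=x+g_i+O(\eta).
$$
The good batch increases $\|x\|$ by at most $\gamma J/4+O(\eta)\le\gamma J/3$.

For a steering step with $\|x\|\ge L^2/\gamma$,
$$
\|x+g_i\|^2\le\|x\|^2-2\gamma\|x\|+L^2\le(\|x\|-\gamma/2)^2 .
$$
For smaller $\|x\|$, we have $\|x+g_i\|\le L^2/\gamma+L$. In both cases, $\|x'\|\le\max\{\|x\|-\gamma/3,\ a\}$. The $J$ steering steps thus restore the claim.

**Forward contraction.** The Hessians of the examples in one round satisfy
$$
\sum_iH_i\succeq\Big(\frac T{2L}-JL\Big)I\succeq\frac T{4L}I .
$$
Starting in the ball of radius $\rho$ around zero, all forward iterates of a round have norm $O(\rho+\eta)$. Since the Hessians are Lipschitz, the Jacobian of the round is
$$
I-\eta\sum_iH_i+O(\eta^2+\eta\rho).
$$
Choose $\rho\le1/2$ inverse polynomial in $L$, and then $c_L\le\rho/(3a)$ small enough, so that this Jacobian has norm at most $1-\eta T/(8L)$ on the ball. Each round is then a contraction there with this factor.

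The reference trajectory has norm at most $\eta a\le\rho/3$ between rounds and ends at zero. The learner starts within $\rho/3$ of zero. By induction, their distance stays at most $2\rho/3$ between rounds, so both remain in the ball. Since $Q\ge B/(2T)-1$, the final distance is at most
$$
\rho\exp\Big(-\frac{\eta T}{8L}\Big(\frac B{2T}-1\Big)\Big)\le\exp\Big(-\frac{\eta B}{16L}\Big).
$$

Fixed-point iteration computes each inverse to exponential precision in polynomial time. Inversion errors enter the forward comparison as additive perturbations of contractions, so this precision suffices. □

### A.7 Proof of Corollary 1

Let $\theta^*=\theta^{\rm tr}=\theta^{\rm val}$. For each task, fit a pilot $\theta^\circ$ by ERM on half of its examples.

At $\theta^*$, the individual gradients are independent and centered. They are $O(1)$-subgaussian, because $|v^\top\nabla\ell|\le|v^\top u|$. A net argument bounds the norm of their sum by $C\sqrt{mr}$, except with probability $e^{-r}$. Lemmas 2 and 3, with $T=\lfloor m/(2L_0)\rfloor$, bound the pilot Hessian below by $cmI$ within distance one of $\theta^*$. Lemma 1(ii) now gives
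$$
\|\theta^\circ-\theta^*\|^2\le Cr/m=Cd/n
$$
for every task with high probability.

Use this pilot as the target, replace $R$ by $R+1$, and select from the other half of the pool. By Eq. A.1, it suffices to come within squared distance $Cd/n$ of the pilot in every task.

1. Take $b=\lceil11/\delta\rceil r$. The condition $dr\le n^{1-\delta}$ ensures $q\ge r$ in Proposition 1. That proposition supplies a subset whose fit is within $n^{-2}$ of the pilot, and exhaustive search finds one.
2. Proposition 2 with $b=\lceil\sqrt{mr}\rceil$ gives squared distance at most $Cr/m$. The total budget is $O(\sqrt{nd})$.
3. Proposition 3 with $\eta=c/r$ and $b=\lceil Cr\log(m/r)\rceil$ gives squared distance at most $Cr/m$. The total budget is $O(d\log(n/d))$.

For the lower bound, let $B$ be the largest multiple of $K$ not exceeding $n^{-\epsilon}\sqrt{nd/r}$. Since $\epsilon<\delta/2$ and $dr\le n^{1-\delta}$, we have $B\ge d$. Theorem 2(b) applies to every polynomial-time selector using at most $B$ examples. With high probability, it gives
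$$
\mathcal E>n^{-\epsilon}\frac{d^2}{rB^2}\ge n^{\epsilon}\,\frac dn .\qquad\square
$$
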